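# A Space-Time Threshold for Shuffling SGD into Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the order of the training points can make batch-size-one SGD as accurate as full-batch GD. For smooth losses and orders chosen without seeing the $N$ training points, we compare expected test losses to leading order in $1/N$ at a fixed per-epoch rate $\tau=\eta N$. Training either starts at a test minimum and lasts $E$ epochs, or starts anywhere on strongly convex losses and lasts $\gg\log N$ epochs (written $E=\infty$). Suppose that gradient noise excites $k$ distinct positive Hessian eigenvalues $h_i$. We prove that a shuffle tuned to them closes the gap when $\tau\sum_i h_i+k^2/E$ is below an absolute constant, and that no shuffle does when this quantity is at least $7$. We also determine, up to constants in the exponent, the best relative gap attainable knowing only that $\tau\|H\|\le x\le 1/3$. It is $x^{\Theta(\sqrt E)}$ as $x\to0$ at fixed $E$, and $e^{-\Theta(1/x)}$ when $E=\infty$. Our main tool turns a Markov inequality into an exact equal-weight quadrature rule with one uniformly distributed node in each cell.

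## 1. Introduction

The space-time approach to SGD (Anonymous, hereafter STA) describes a run by the grid of pairs (datapoint, time) that it uses. STA finds that inter-epoch shuffling leaves the expected test loss unchanged through order $\eta^3$. It also finds that GD, given a suitable regularizer, emulates SGD to order $\eta^2$. We ask the reverse question: *can SGD emulate GD if we change nothing but the shuffle?*

We answer in the setting of STA's overfitting formula, where $\eta T$ stays fixed and excess test losses have order $1/N$. Here shuffling matters at leading order. A shuffle that depends on the Hessian's spectrum can remove the whole leading-order difference between SGD and GD, at a positive per-epoch rate. We determine when this is possible, up to absolute constants. We also determine how close a shuffle can come without knowing the spectrum.

### 1.1. Overview of the transport approach

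Near a minimum, SGD forgets. In a direction of curvature $h$, a gradient used $u$ epochs before the end of training keeps the weight $e^{-\tau hu}$. So a datapoint visited at ages $u_1,\dots,u_E$ has total weight $\sum_j e^{-\tau hu_j}$. GD gives all datapoints the same total weight, and SGD's extra test loss is proportional to the variance of these weights across datapoints. To emulate GD, a shuffle must equalize the weights for every relevant $h$ at once.

**Theorem** (Theorem 3, Informal)**.** *Consider a smooth landscape on $\mathbb R^D$ with a minimum whose Hessian $H$ has simple positive eigenvalues and whose gradient covariance is nonsingular. Start at that minimum and run $E$ epochs, with $\eta N$ fixed and $N\to\infty$. Some shuffle makes SGD match GD's test loss up to $o(1/N)$ if*
$$\eta N\,\mathrm{tr}H+D^2/E$$
*is below an absolute constant. No shuffle does if it is at least $7$.*

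**Example 1.** What is the best shuffle for two epochs? By the rearrangement inequality, reversing the first epoch minimizes the variance of the weights, for every $h$. As $N\to\infty$, the ages are then $1\pm s$ with $s$ uniform on $[0,1]$. The weight $2e^{-\tau h}\cosh(\tau hs)$ is not constant, so two epochs never suffice.

### 1.2. Rows of spacetime as quadrature rules

A datapoint's row of the grid has one visit in each epoch. Its weight equals GD's precisely when
$$\sum_{j=1}^E e^{-\tau hu_j}=\int_0^E e^{-\tau hu}\,du.$$
Thus each row must be an exact equal-weight quadrature rule. The rows must also fit together, because each time slot belongs to exactly one datapoint. For large $N$ this means that the $j$th node of a random row is uniform on $[j-1,j]$. Meeting both demands exactly is the main difficulty.

## 2. Background and Notation

### 2.1. Loss landscape

The training losses $l_n:\mathbb R^D\to\mathbb R$ are i.i.d. with finite mean $l$, and $\theta_\star$ is a local minimum of $l$. We assume that, for some constant $L$, almost surely $l_n$ is $C^2$, its Hessian is bounded by $L$ and $L$-Lipschitz, and $|\nabla l_n(\theta_\star)|\le L$.

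Let $H=\nabla^2l(\theta_\star)$, and let $C$ be the covariance of $\nabla l_n(\theta_\star)$. An eigenvalue of $H$ is *active* if it is positive and $C$ has positive trace on its eigenspace. We call the distinct active eigenvalues $h_1,\dots,h_k$ and the corresponding traces $C_1,\dots,C_k$. We assume $k\ge1$.

### 2.2. SGD terminology

A *shuffle* assigns a permutation of the $N$ datapoints to each epoch. It may be random, but it is independent of the training set. SGD follows the shuffle with batch size one and learning rate $\eta=\tau/N$. As in STA, GD makes the same number $T$ of full-batch updates at the same learning rate. We fix $\tau>0$, write $\lambda_i=\tau h_i$, and let $N\to\infty$ in one of two regimes.

- **Finite regime.** The number $E$ of epochs is fixed, and $\theta_0=\theta_\star$.
- **Long regime.** Every $l_n$ is $\mu$-strongly convex for a fixed $\mu>0$. The initial weight $\theta_0$ is arbitrary but fixed. There are $E_N$ epochs, with $E_N/\log N\to\infty$. In formulas we put $E=\infty$.

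We write $\mathcal L_{\rm SGD}$ and $\mathcal L_{\rm GD}$ for the expected final values of $l(\theta)-l(\theta_\star)$.

### 2.3. Rows and couplings

**Definition 1** (Rows)**.** A *row* is a point $u\in\prod_{j=1}^E[j-1,j]$. Under a shuffle, datapoint $n$ has the row $u_n$ in which $Nu_{n,j}$ counts the updates made after $n$'s visit in the $j$th-last epoch. In the long regime, we complete the rows by prepending arbitrary epochs. The *error* of a row on a function $p$ is
$$R_u[p]=\sum_{j=1}^Ep(u_j)-\int_0^Ep .$$
We abbreviate $R_u(\lambda)=R_u[e^{-\lambda\,\cdot}]$ and $w(\lambda)=\int_0^Ee^{-\lambda u}du$.

Comparing the sum with the integral cell by cell gives
$$|R_u[p]|\le\int_0^E|p'|.\tag{1}$$

**Definition 2** (Couplings)**.** A *coupling* $\nu$ is a law on rows under which each $u_j$ is uniform on $[j-1,j]$. It is *exact* on a set of functions if $R_u[p]=0$ almost surely for each $p$ in the set. Its *relative gap* is
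$$\rho_\nu(\lambda)=\mathbb E_\nu R_u(\lambda)^2\,/\,w(\lambda)^2 .$$

## 3. A Transport Calculus for Shuffles

### 3.1. Recipe for a shuffle's test loss

**Theorem 1** (Shuffling as Transport)**.** *In either regime, uniformly over shuffles,*
$$\mathcal L_{\rm GD}=\frac{\tau^2}{2N}\sum_i h_iC_i\,w(\lambda_i)^2+O(N^{-3/2}),$$
$$\mathcal L_{\rm SGD}-\mathcal L_{\rm GD}=\frac{\tau^2}{2N}\sum_i h_iC_i\cdot\frac1N\sum_n \mathbb E\,R_{u_n}(\lambda_i)^2+O(N^{-3/2}).$$
*Every weak limit of the laws of a randomly chosen row is a coupling. Conversely, each coupling $\nu$ yields a shuffle for which, at every fixed $\lambda>0$,*
$$\Big(\frac1N\sum_n \mathbb E\,R_{u_n}(\lambda)^2\Big)^{1/2}=\big(\mathbb E_\nu R_u(\lambda)^2\big)^{1/2}+O(N^{-1/2}).$$
*Consequently,*
$$\lim_{N\to\infty}N\min_{\rm shuffles}(\mathcal L_{\rm SGD}-\mathcal L_{\rm GD})=\min_\nu\frac{\tau^2}{2}\sum_ih_iC_i\,\mathbb E_\nu R_u(\lambda_i)^2.\tag{2}$$

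The first formula is STA's Corollary 2. The right side of (2) is a multi-marginal transport problem. For the shuffle built from $\nu$, the ratio $\mathcal L_{\rm SGD}/\mathcal L_{\rm GD}-1$ tends to a weighted average of the numbers $\rho_\nu(\lambda_i)$.

### 3.2. Exploiting smoothness

Our main tool builds exact couplings from a single inequality. Norms are taken on $[0,E]$.

**Theorem 2** (Markov Inequalities Give Exact Couplings)**.** *Let $E$ be finite, and let $V$ be a finite-dimensional space of real $C^2$ functions on $[0,E]$. Suppose that*
$$\|p'\|_\infty+\|p''\|_1\le\tfrac1{32}\|p'\|_1\qquad\text{for all }p\in V.$$
*Then some coupling is exact on $V$.*

The proof reveals the binary digits of the visit times one at a time. Odd and even epochs take turns. Each group biases its next digits to cancel the error that the other group has just made. That error has conditional mean zero given the correcting group's own digits, so each visit time stays exactly uniform.

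Known Markov inequalities now give the following.

**Proposition 1** (Exponentials and Polynomials)**.** *There are an absolute constant $c>0$ and an absolute integer $a_0\ge1$ with these properties.*

1. *If $1\le E\le\infty$ and $\sum_{i=1}^k\lambda_i+k^2/E\le c$, some coupling is exact on $e^{-\lambda_1u},\dots,e^{-\lambda_ku}$.*
2. *If $d\ge1$ and $a_0d^2\le E<\infty$, some coupling is exact on all polynomials of degree at most $d$.*

## 4. Insights from the Formalism

### 4.1. A trace decides whether SGD can emulate GD

**Theorem 3** (The Emulation Threshold)**.** *Work in either regime, and put*
$$\Lambda=\tau\sum_{i=1}^kh_i+\frac{k^2}{E}.$$

1. *If $\Lambda\le c$, some shuffle has $\mathcal L_{\rm SGD}-\mathcal L_{\rm GD}=O(N^{-3/2})$. It depends on the landscape only through $\lambda_1,\dots,\lambda_k$.*
2. *If $\tau\sum_ih_i\ge3$ or $k\ge2\sqrt E$, and in particular if $\Lambda\ge7$, there is $\gamma>0$ such that every shuffle has $\mathcal L_{\rm SGD}-\mathcal L_{\rm GD}\ge\gamma/N$ for all large $N$.*

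The threshold involves the *sum* of the distinct curvatures. Many flat directions can therefore prevent exact emulation even though each alone would permit it. As in Müntz's theorem, the obstruction is that a bounded analytic function cannot have too many zeros.

### 4.2. $E$ epochs cancel about $\sqrt E$ orders

For finite $E$, let $d(E)$ be the largest $d$ such that some coupling is exact on polynomials of degree at most $d$.

**Corollary 1** (The Square-Root Law)**.** *We have $\lfloor\sqrt{E/a_0}\rfloor\le d(E)<2\sqrt E$. As $\lambda\to0$ at fixed $E$, some coupling has $\rho_\nu(\lambda)=O(\lambda^{2d(E)+2})$, and no coupling has $\rho_\nu(\lambda)=o(\lambda^{2d(E)+2})$.*

This coupling depends only on $E$. One shuffle thus cancels $\Theta(\sqrt E)$ orders of the $1/N$ gap on all landscapes in the finite regime.

### 4.3. Unknown curvature costs exponentially little

Suppose that we know only $\tau\|H\|\le x$. The landscapes $l_n(\theta)=h\theta^2/2\pm\theta$, with random signs, realize each single curvature. So by Theorem 1, the best asymptotic guarantee on $\mathcal L_{\rm SGD}/\mathcal L_{\rm GD}-1$ is
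$$\rho^\star(E,x)=\inf_\nu\ \sup_{0<\lambda\le x}\rho_\nu(\lambda).$$

**Theorem 4** (The Price of Not Knowing the Spectrum)**.** *Let $1\le E\le\infty$ and $0<x\le1/3$, and put $\kappa=\min(\sqrt E,1/x)$. Then*
$$\Big(\frac{\kappa x}{3}\Big)^{212\,\kappa}\le\rho^\star(E,x)\le\Big(\frac{\kappa x}{3}\Big)^{\kappa/(18a_0)}.$$

The bounds do not depend on dimension. They also show that epochs beyond $1/x^2$ improve the exponent by at most a constant factor.

## 5. Examples

We report calculations rather than experiments.

### 5.1. Comparison to standard shuffles

Single shuffling repeats one order, and FlipFlop alternates an order with its reverse. Each has a version that reshuffles after every epoch or pair of epochs. Direct integration gives the table below, with $E$ even or infinite for FlipFlop.

| Shuffle | $\rho_\nu(\lambda)$ | Small $\lambda$, $E=\infty$ |
|---|---|---|
| Single | $\rho_1=\frac\lambda2\coth\frac\lambda2-1$ | $\lambda^2/12$ |
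| Reshuffled | $\rho_1\tanh\frac\lambda2/\tanh\frac{\lambda E}2$ | $\lambda^3/24$ |
| FlipFlop | $\rho_2=\lambda^4/45+O(\lambda^6)$ | $\lambda^4/45$ |
| Reshuffled FlipFlop | $\rho_2\tanh\lambda/\tanh\frac{\lambda E}2$ | $\lambda^5/45$ |

None of these emulates GD at any $\lambda>0$. By contrast, Theorem 4 gives $\rho^\star(\infty,x)=e^{-\Theta(1/x)}$.

No shuffle comes close to GD at large $\lambda$. Dropping the positive cross terms from $\mathbb E(\sum_je^{-\lambda u_j})^2$ shows that every coupling has $\rho_\nu(\lambda)\ge\lambda/2-1$.

### 5.2. One curvature

For $k=1$ and finite $E$, a known theorem gives the exact threshold. Take finitely many laws with decreasing densities on intervals $[a_j,b_j]$ and with means $m_j$. Wang & Wang (2016) prove that they can be coupled to have constant sum if and only if
$$\sum_j a_j+\max_j(b_j-a_j)\le\sum_j m_j\le\sum_j b_j-\max_j(b_j-a_j).$$
The weights $e^{-\lambda u_j}$ have decreasing densities. Their means lie below their midpoints, so the first inequality implies the second. Writing $r=e^{-\lambda}$, we find that emulation is possible exactly when
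$$(1-r^E)/\lambda\ \ge\ 1+r^2+r^3+\dots+r^E.$$
This never holds for $E=2$. Numerically, it holds up to $\lambda\approx0.39$ for $E=3$, and up to $\lambda\approx0.60$ for large $E$.

## 6. Related Work

STA supplies our comparison between SGD and GD, GD's overfitting formula, and the observation that shuffling is invisible through order $\eta^3$. Our gap is $O(\tau^4)$ at fixed $E$, in agreement with that observation.

The closest work on SGD is by Rajput et al. (2022). They explain FlipFlop as a way to equalize the attenuated contributions of the datapoints, and we build on that idea. On strongly convex quadratics, their bounds for single and reshuffled FlipFlop contain terms $1/(NE^4)$ and $1/(NE^5)$. These correspond to the last two lines of our table. Shaw & Whalley (2025) and Nguyen et al. (2026) also use reversal, which cancels a fixed number of orders. We determine, up to a constant factor, how many orders any shuffle can cancel in the $1/N$ gap, and when it can close the gap altogether.

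Other methods choose the order by inspecting gradients (Lu et al., 2022). They fall outside our lower bounds. The $\Omega(1/(NE)^2)$ bound of Cha et al. (2023) for arbitrary permutations concerns training loss and lies below the scale that we study.

Coupling given laws to have constant sum is called joint mixability (Wang & Wang, 2016). That theory settles one curvature. Theorem 2 handles many sums at once.

Bernstein (1937) showed that equal-weight quadrature of degree $d$ needs on the order of $d^2$ nodes, and our lower bounds reuse his nonnegative test polynomials. Bondarenko et al. (2013) and Kane (2015) derive equal-weight rules from inequalities that control a function's variation. Unbiased random rules exact on polynomials appear in Haber (1969), Siegel & O'Brien (1985), and Chopin & Gerber (2022). We know of no earlier rule of high degree that combines equal weights with one exactly uniform node per cell.

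Our proofs borrow several standard devices. The rounding step is systematic sampling (Madow, 1949), analyzed as in first-order sigma-delta quantization (Daubechies & DeVore, 2003). The tangent disc in Appendix B.2 comes from Newman (1976). The comparison of exponential sums with polynomials there is in the spirit of Smith (1978). The Markov inequality itself is Erdélyi's (2007).

## 7. Conclusion

In our two regimes, and to leading order in $1/N$, we can answer three questions.

**Can SGD Emulate GD?** It can when $\tau\sum_ih_i+k^2/E$ is below an absolute constant, using a shuffle tuned to the active curvatures. It cannot when this quantity is at least $7$.

**What Does an Extra Epoch Buy?** With $E$ epochs, one shuffle cancels $\Theta(\sqrt E)$ orders of the gap, and no shuffle does better.

**Must We Know the Hessian?** A bound $\tau\|H\|\le x\le1/3$ already gives the relative gap $e^{-\Theta(1/x)}$ once $E\ge1/x^2$. This rate is optimal.

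### 7.1. Consequences

In the long regime, $\mathcal L_{\rm GD}\sim\mathrm{tr}(H^{-1}C)/(2N)$, the classical excess loss of empirical risk minimization. Theorem 3 shows that SGD's last iterate can attain this value at fixed $\tau>0$, without averaging or step decay.

Suppose instead that we allow a small relative gap $\delta$ on all landscapes with $\|H\|\le1$. Reshuffling permits $\tau=\Theta(\delta^{1/3})$, and reshuffled FlipFlop permits $\tau=\Theta(\delta^{1/5})$. The best shuffle permits $\tau=\Theta(1/\log(1/\delta))$.

### 7.2. Questions

Our thresholds match only up to constants, and we have not tried to make the construction efficient.

**Question 1.** *For $E=\infty$ and many small curvatures, does the threshold in $\sum_i\lambda_i$ tend to a single constant?*

**Question 2.** *Away from a minimum, STA's Corollary 6 gives a further difference between SGD and GD. Which shuffles minimize the test loss there?*

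## References

Anonymous. A space-time approach to analyzing stochastic gradient descent. *Manuscript under review at ICML*.

Bernstein, S. Sur les formules de quadrature de Cotes et Tchebycheff. *C. R. Acad. Sci. URSS*, 1937.

Bondarenko, A., Radchenko, D., and Viazovska, M. Optimal asymptotic bounds for spherical designs. *Annals of Mathematics*, 2013.

Cha, J., Lee, J., and Yun, C. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.

Chopin, N. and Gerber, M. Higher-order stochastic integration through cubic stratification. *arXiv:2210.01554*, 2022.

Daubechies, I. and DeVore, R. Approximating a bandlimited function using very coarsely quantized data. *Annals of Mathematics*, 2003.

Erdélyi, T. Markov–Nikolskii type inequalities for exponential sums on finite intervals. *Advances in Mathematics*, 2007.

Haber, S. Stochastic quadrature formulas. *Mathematics of Computation*, 1969.

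Harish-Chandra. Differential operators on a semisimple Lie algebra. *American Journal of Mathematics*, 1957.

Itzykson, C. and Zuber, J.-B. The planar approximation II. *Journal of Mathematical Physics*, 1980.

Kane, D. Small designs for path-connected spaces and path-connected homogeneous spaces. *Transactions of the AMS*, 2015.

Lu, Y., Guo, W., and De Sa, C. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.

Madow, W. On the theory of systematic sampling II. *Annals of Mathematical Statistics*, 1949.

Newman, D. Derivative bounds for Müntz polynomials. *Journal of Approximation Theory*, 1976.

Nguyen, L., Phan, D., and Kalagnanam, J. Learning to shuffle: Block reshuffling and reversal schemes for stochastic optimization. *arXiv:2604.00260*, 2026.

Rajput, S., Lee, K., and Papailiopoulos, D. Permutation-based SGD: Is random optimal? *ICLR*, 2022.

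Shaw, L. and Whalley, P. Randomised splitting methods and stochastic gradient descent. *arXiv:2504.04274*, 2025.

Siegel, A. and O'Brien, F. Unbiased Monte Carlo integration methods with exactness for low order polynomials. *SIAM Journal on Scientific and Statistical Computing*, 1985.

Smith, P. An improvement theorem for Descartes systems. *Proceedings of the AMS*, 1978.

Wang, B. and Wang, R. Joint mixability. *Mathematics of Operations Research*, 2016.

## Organization of Appendices

Appendix A constructs the couplings and turns them into shuffles. Appendix B proves the remaining statements.

## A. How to Build the Shuffle

### A.1. How to build an exact coupling: proof of Theorem 2

If $V$ contains only constants, any coupling works. Otherwise $\|p'\|_1\le E\|p'\|_\infty$ forces $E\ge32$.

**Stages.** Each epoch $j$ holds an interval $J_j$, initially $[j-1,j]$. At stage $s=0,1,2,\dots$, the *active* epochs are the odd ones if $s$ is even, and the even ones if $s$ is odd. Call this set $\mathcal A$. Each active interval has length $\ell_s=2^{-\lfloor s/2\rfloor}$. It will be replaced by its right half ($\sigma_j=1$) or its left half ($\sigma_j=-1$). The only randomness at stage $s$ is a fresh variable $\omega_s$, uniform on $[0,1)$.

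Just before stage $s$, let $\mathcal J_s$ be the list of active intervals, and define the linear functional
$$r_s(p)=\sum_{j=1}^E\operatorname{avg}_{J_j}p-\int_0^Ep .$$
Both take finitely many values. We maintain two properties for all $p\in V$:
$$|r_s(p)|\le\frac{\ell_s}{32}\|p'\|_1,\qquad\mathbb E[r_s(p)\mid\mathcal J_s]=0.\tag{3}$$
They hold initially because $r_0=0$.

**The active epochs can cancel the error.** Halving $J_j$ changes $r_s(p)$ by $\sigma_j\delta_j(p)$, where $\delta_j(p)$ is half the difference between the averages of $p$ on the right and left halves. The functional $\delta_j$ is determined by $\mathcal J_s$. By the mean value theorem,
$$\delta_j(p)=\frac{\ell_s}{4}\,p'(\xi_j)$$
for some $\xi_j\in J_j$ depending on $p$.

Partition $[0,E]$ into intervals $I_j\supset[j-1,j]$, $j\in\mathcal A$, each of length at most $3$. Then $\int_{I_j}|p'|\le3\big(|p'(\xi_j)|+\int_{I_j}|p''|\big)$. Summing over $j$ gives
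$$\sum_{j\in\mathcal A}|\delta_j(p)|\ge\frac{\ell_s}4\Big(\frac13\|p'\|_1-\|p''\|_1\Big)\ge\frac{\ell_s}{16}\|p'\|_1\ge2|r_s(p)|.$$
By Hahn–Banach in $\ell^1(\mathcal A)$, there is $\beta\in[-\frac12,\frac12]^{\mathcal A}$ with $\sum_j\beta_j\delta_j=-r_s$ on $V$. Fix one such $\beta$ for each value of $(\mathcal J_s,r_s)$.

**They can do so without bias.** Put $b=\beta-\mathbb E[\beta\mid\mathcal J_s]$. Since the $\delta_j$ are determined by $\mathcal J_s$, the second part of (3) gives
$$\sum_j\mathbb E[\beta_j\mid\mathcal J_s]\,\delta_j=-\mathbb E[r_s\mid\mathcal J_s]=0.$$
Hence
$$|b_j|\le1,\qquad\mathbb E[b_j\mid\mathcal J_s]=0,\qquad\sum_{j\in\mathcal A}b_j\delta_j=-r_s.\tag{4}$$

**Rounding.** List the active epochs as $j_1<\dots<j_m$. Put $S_a=\sum_{i\le a}(1+b_{j_i})/2$, with $S_0=0$, and define
$$\sigma_{j_a}=2\big(\lfloor S_a+\omega_s\rfloor-\lfloor S_{a-1}+\omega_s\rfloor\big)-1\in\{-1,1\}.$$
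Given $\omega_0,\dots,\omega_{s-1}$, the mean of $\sigma_j$ is $b_j$. The partial sums of $\sigma_j-b_j$ equal $2(\lfloor S_a+\omega_s\rfloor-S_a)$, so they lie in $[-2,2]$.

By (4), $r_{s+1}=\sum_j(\sigma_j-b_j)\delta_j$. The points $\xi_j$ are increasing, so summation by parts gives
$$|r_{s+1}(p)|\le\frac{\ell_s}{2}\big(\|p'\|_\infty+\|p''\|_1\big)\le\frac{\ell_s}{64}\|p'\|_1\le\frac{\ell_{s+1}}{32}\|p'\|_1 .$$
Moreover, $r_{s+1}$ has mean zero given $\omega_0,\dots,\omega_{s-1}$. Those variables determine $\mathcal J_{s+1}$, because the next active intervals did not move at stage $s$. Thus (3) holds at stage $s+1$.

**The limit.** By (4), $\mathbb E[\sigma_j\mid\mathcal J_s]=0$. Given its current interval, each active epoch therefore chooses each half with probability $1/2$. By induction, $J_j$ is uniform among the dyadic subintervals of $[j-1,j]$ of its length. So the limit point $u_j$ is uniform on $[j-1,j]$. Finally, $R_u[p]=\lim_s r_s(p)=0$ by (3). ∎

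### A.2. How to check the inequality: proof of Proposition 1

We use Theorems 1 and 2 of Erdélyi (2007), with exponent pairs $(\infty,1)$ and $(1,1)$. They give an absolute constant $c_0$ with the following property. For $k\ge1$, distinct reals $\alpha_0,\dots,\alpha_k$, and $g\in\operatorname{span}\{e^{\alpha_it}\}$,
$$\|g\|_{L^\infty[0,1]}+\|g'\|_{L^1[0,1]}\le c_0\Big(k^2+\sum_i|\alpha_i|\Big)\|g\|_{L^1[0,1]}.$$
After rescaling to $[0,E]$, each $g\in\operatorname{span}\{1,e^{-\lambda_1u},\dots,e^{-\lambda_ku}\}$ satisfies
$$\|g\|_\infty+\|g'\|_1\le c_0\Big(\frac{k^2}E+\sum_i\lambda_i\Big)\|g\|_1.\tag{5}$$

Take $c=1/(64c_0)$. For finite $E$, part 1 follows from Theorem 2 with $g=p'$. For $E=\infty$, choose a finite $m$ with $k^2/m\le c$. By (5), Theorem 2 gives an exact coupling on $m$ epochs. Translation only rescales each exponential, so we may concatenate copies of this coupling.

For part 2, take $k=d$ and $\lambda_i=i\varepsilon$. For $i\le d$, the functions $((1-e^{-\varepsilon u})/\varepsilon)^i$ lie in the span and converge to $u^i$ in $C^1[0,E]$ as $\varepsilon\to0$. So (5) holds for polynomials of degree at most $d$, with constant $c_0d^2/E$. Take $a_0=\lceil32c_0\rceil$ and apply Theorem 2. ∎

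### A.3. How to turn a coupling into a shuffle

Draw $N$ independent rows $\tilde u_n$ from $\nu$. In each epoch, sort the datapoints by $\tilde u_{n,j}$, and set $u_{n,j}=j-1+(\text{rank}-1)/N$.

Given $\tilde u_{n,j}=j-1+s$, the variable $\text{rank}-1$ is binomial with parameters $N-1$ and $s$. Hence $\mathbb E(u_{n,j}-\tilde u_{n,j})^2\le1/N$. By Minkowski's inequality,
$$\big(\mathbb E|R_{u_n}(\lambda)-R_{\tilde u_n}(\lambda)|^2\big)^{1/2}\le N^{-1/2}\sum_{j\ge1}\lambda e^{-\lambda(j-1)}\le(1+\lambda)N^{-1/2}.\tag{6}$$
In the long regime, SGD runs only the last $E_N$ of these epochs.

## B. Proofs

### B.1. Proof of Theorem 1

We may condition on the shuffle. Translate so that $\theta_\star=0$, and take $N$ large enough that $\eta L\le1$. Write $g_n=\nabla l_n(0)$, $H_n=\nabla^2l_n(0)$, and $\Phi=I-\eta H$. Let $n_t$ be the datapoint used at time $t$. In this subsection, $\|\cdot\|_p$ is the $L^p$ norm over training sets. All estimates are uniform in the shuffle and in time.

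**The linear process.** Define $y_0=0$ and $y_{t+1}=\Phi y_t-\eta g_{n_t}$. Then $y_t=\sum_mM_{t,m}g_m$ for deterministic matrices $M_{t,m}$. Each datapoint occurs once per epoch. Also $\|\Phi\|\le1$, and $\|\Phi^N\|\le e^{-\tau\mu}$ in the long regime. So $\|M_{t,m}\|=O(1/N)$ in both regimes. The $g_m$ are independent, centered, and bounded, so $\|y_t\|_4=O(N^{-1/2})$.

**A correction within each epoch.** Fix an epoch starting at $t_0$. For $t_0\le t\le t_0+N$, set
$$z_t=-\eta\sum_{t_0\le s<t}(H_{n_s}-H)y_s=-\eta\sum_{t_0\le s<t}\sum_m(H_{n_s}-H)M_{s,m}g_m .$$
The indices $n_s$ are distinct, and each summand in the double sum is $O(1/N)$. The terms with $m=n_s$ total $O(1)$. Two of the other terms are orthogonal in $L^2$ unless they involve the same unordered pair of datapoints. So these terms have total $L^2$ norm $O(1)$. Therefore $\|z_t\|_2=O(1/N)$.

**Comparison with SGD.** The update map $F_n=\mathrm{id}-\eta\nabla l_n$ is $\chi$-Lipschitz, with $\chi=1+\eta L$ in the finite regime and $\chi=1-\eta\mu$ in the long regime. Taylor expansion gives
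$$F_{n_t}(y_t+z_t)=y_{t+1}+z_{t+1}+\eta\,O(|z_t|+|y_t|^2).$$
Summing over the epoch, and using $z_{t_0}=0$, yields
$$\|\theta_{t_0+N}-y_{t_0+N}\|_2\le\chi^N\|\theta_{t_0}-y_{t_0}\|_2+O(1/N).$$
Iterating gives $\|\theta_T-y_T\|_2=O(1/N)$. In the long regime, the initial error contributes at most $|\theta_0|e^{-\tau\mu E_N}=o(1/N)$.

The same argument applies to GD, with the sample mean $\hat g$ in place of $g_{n_t}$ and with $z_t=0$. Indeed, the sample Hessian $\hat H$ satisfies $\|\hat H-H\|_4=O(N^{-1/2})$, so $\|(\hat H-H)y_t\|_2=O(1/N)$ directly. Since $\nabla l(0)=0$, both methods satisfy
$$\mathcal L=\tfrac12\mathbb E\,y_T^\top Hy_T+O(N^{-3/2}).$$

**Evaluation.** For SGD, independence gives
$$\mathbb E\,y_T^\top Hy_T=\eta^2\sum_ih_iC_i\sum_nW_{n,i}^2,\qquad W_{n,i}=\sum_j(1-\eta h_i)^{Nu_{n,j}},$$
where $j$ runs over the epochs performed. For GD, each $W_{n,i}$ is replaced by its average over $n$. That average is $w(\lambda_i)+O(1/N)$, while $W_{n,i}=w(\lambda_i)+R_{u_n}(\lambda_i)+O(1/N)$. This proves the first two formulas.

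**The limit.** The space of rows is compact in the product topology, and $R_u(\lambda)$ is continuous on it. The $j$th coordinate of a randomly chosen row is uniform on a grid of mesh $1/N$ in $[j-1,j]$. So every weak limit is a coupling. The set of couplings is compact, so the minimum in (2) is attained and bounds the limit inferior from below. Estimate (6) proves the converse statement and the matching upper bound. ∎

### B.2. Proof of Theorem 3

Part 1 follows from Proposition 1 and Theorem 1.

For part 2, suppose that the minimum in (2) is zero. We show that $\sum_i\lambda_i<3$ and $k<2\sqrt E$. The minimizing coupling is exact on each $e^{-\lambda_iu}$, and by continuity so is every row in its support. The support is compact and $u_1$ is uniform. So there is an exact row with $u_1=0$. Fix this row.

**The sum of the curvatures.** The function $R_u(z)$ is analytic for $\operatorname{Re}z>0$, and (1) gives $|R_u(z)|\le|z|/\operatorname{Re}z$. On the disc $|z-2|<2$ we have $|z|^2<4\operatorname{Re}z$. Hence $G(z)=zR_u(z)/4$ is bounded by $1$ on that disc.

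Since $u_1=0$, we have $R_u(\lambda)\ge1-1/\lambda$ for real $\lambda>0$. It follows that $G(2)\ge1/4$, and that every zero $\lambda_i$ is at most $1$. Dividing $G$ by the Blaschke factors of these zeros and applying the maximum principle gives
$$\frac14\le G(2)\le\prod_i\Big(1-\frac{\lambda_i}2\Big)\le\exp\Big(-\frac12\sum_i\lambda_i\Big).$$
Thus $\sum_i\lambda_i\le2\ln4<3$.

**A test polynomial.** Let $P_i$ be the Legendre polynomials, and put
$$q_m(s)=\frac1{(m+1)^2}\sum_{i=0}^m(2i+1)P_i(1-2s).$$
Their orthogonality, together with $|P_i|\le P_i(1)=1$ on $[-1,1]$, gives
$$q_m(0)=1,\qquad|q_m|\le1\text{ on }[0,1],\qquad\int_0^1q_m^2=\frac1{(m+1)^2}.\tag{7}$$
Also $\int_0^1q_mf=f(0)/(m+1)^2$ whenever $\deg f\le m$. So $q_m$ is the degree-$m$ orthogonal polynomial for the weight $s\,ds$, and it has $m$ zeros in $(0,1)$.

**The number of curvatures.** We may assume that $E$ is finite. Put $m=\lfloor k/2\rfloor$, $\lambda_0=0$, and $V=\operatorname{span}\{e^{-\lambda_iv}:0\le i\le2m\}$. Our row is exact on $V$.

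The formula of Harish-Chandra (1957) and Itzykson & Zuber (1980) states that
$$\det\big[e^{-\lambda_iv_j}\big]_{i,j=0}^{2m}=c_m\,\Delta(\lambda)\,\Delta(v)\,I(v_0,\dots,v_{2m}),$$
$$I(v_0,\dots,v_{2m})=\int\exp\Big(-\sum_{i,j}\lambda_iv_j|U_{ij}|^2\Big)dU.$$
Here $c_m\ne0$, $\Delta$ is the Vandermonde product, and $dU$ is Haar measure on the unitary group of order $2m+1$.

Expand the determinant along its first column. For distinct positive $v_1,\dots,v_{2m}$, this shows that
$$v\mapsto I(v,v_1,\dots,v_{2m})\prod_{j=1}^{2m}(1-v/v_j)$$
belongs to $V$. Since $V$ is finite-dimensional, the same holds when the $v_j$ coincide. Take them to be the zeros of $q_m(v/E)$, each listed twice. Then
$$f(v)=q_m(v/E)^2\,\frac{I(v,v_1,\dots,v_{2m})}{I(0,v_1,\dots,v_{2m})}$$
belongs to $V$.

The integral $I$ is positive, and it is nonincreasing in $v$ because all $\lambda_i\ge0$. So $f(0)=1$ and $0\le f(v)\le q_m(v/E)^2$ on $[0,E]$. Exactness and (7) give
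$$1\le\sum_jf(u_j)=\int_0^Ef\le\frac E{(m+1)^2}.\tag{8}$$
Hence $k<2(m+1)\le2\sqrt E$.

So under either hypothesis of part 2, the minimum in (2) is positive. Theorem 1 completes the proof. ∎

### B.3. Proof of Corollary 1

Proposition 1 gives the lower bound on $d(E)$. For the upper bound, take a coupling exact through degree $d$. As in B.2, it has an exact row with $u_1=0$. Apply (8) with $m=\lfloor d/2\rfloor$ and $f(v)=q_m(v/E)^2$ to get $d<2\sqrt E$.

For any coupling, let $a\ge1$ be the first degree on which it is not exact. Expanding the exponential, uniformly over rows, gives
$$\rho_\nu(\lambda)\sim\frac{\mathbb E_\nu R_u[v^a]^2}{(a!\,E)^2}\,\lambda^{2a}\qquad(\lambda\to0).$$
The largest possible value of $a$ is $d(E)+1$. ∎

### B.4. Proof of Theorem 4

Note that $\kappa\ge1$ and $\kappa x\le1$.

**Upper bound.** Put $d=\lfloor\kappa/(18a_0)\rfloor$. If $d=0$, then by (1) every coupling satisfies
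$$\rho_\nu(\lambda)\le x^2\le\kappa x/3\le(\kappa x/3)^{\kappa/(18a_0)}.$$

If $d\ge1$, then $E\ge a_0d^2$. Cut the epochs into blocks with lengths in $[a_0d^2,2a_0d^2)$. On each block, use a coupling exact through degree $d$.

Consider a block of length $m$, translated to $[0,m]$. Translation rescales the error and the integral of $e^{-\lambda u}$ by the same factor. Subtract the degree-$d$ Taylor polynomial and apply (1). The error on the block is then at most $(\lambda m)^{d+1}/(d+1)!$, while the integral is at least $m/(1+\lambda m)$. Since $d\lambda\le1$, their ratio is at most
$$\lambda\,\frac{1+\lambda m}{d+1}\cdot\frac{(\lambda m)^d}{d!}\le2a_0\lambda\,(2ea_0d\lambda)^d\le(6a_0d\lambda)^{d+1}\le(\kappa x/3)^{d+1}.$$
Summing over blocks gives $|R_u(\lambda)|\le(\kappa x/3)^{d+1}w(\lambda)$. Since $d+1\ge\kappa/(18a_0)$, the upper bound follows.

**Lower bound.** Fix a coupling, and write $\rho=\sup_{0<\lambda\le x}\rho_\nu(\lambda)$. Put
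$$m=\lfloor8\kappa\rfloor,\qquad K=2m+1,\qquad\varepsilon=x/K,\qquad Y=1-e^{-\varepsilon E},\qquad S=w(\varepsilon)=Y/\varepsilon.$$
Then $\kappa\le K\le17\kappa$. Also $S$ lies between $\frac12\min(E,K/x)$ and $\min(E,K/x)$, so
$$\kappa^2/2\le S\le K\kappa.$$

With $y=e^{-\varepsilon v}$, define the nonnegative function
$$f(v)=y\,q_m\Big(\frac{1-y}{Y}\Big)^2=\sum_{i=1}^K\alpha_ie^{-i\varepsilon v}.$$
By (7), $f(0)=1$ and
$$\int_0^Ef=\frac S{(m+1)^2}\le\frac{2\kappa}{m+1}\le\frac14.$$

As a polynomial in $y$, $f$ has degree $K$ and is bounded by $1$ on $[1-Y,1]$. The classical Markov inequality therefore gives $|f'|\le2K^2/S\le1156$ on $[0,E]$. On the event $u_1\le1/2400$, we get $f(u_1)\ge1/2$ and hence $R_u[f]\ge1/4$. This event has probability $1/2400$, so
$$\big(\mathbb E_\nu R_u[f]^2\big)^{1/2}\ge1/200.\tag{9}$$

Next we bound the coefficients of $f$. We have $P_i(1-2s)=\sum_a\binom ia\binom{i+a}a(-s)^a$ and $\binom{i+a}a\le2^{i+a}$. So the absolute coefficients of $q_m$ sum to at most $6^m$. Since $Y=\varepsilon S\ge\kappa x/34$,
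$$\sum_i|\alpha_i|\le(12/Y)^{2m}\le\big(408/(\kappa x)\big)^{16\kappa}.$$

Each exponent $i\varepsilon$ lies in $(0,x]$, and $w(i\varepsilon)\le S\le17\kappa^2$. Minkowski's inequality and (9) give
$$1\le3400\,\kappa^2\,\big(408/(\kappa x)\big)^{16\kappa}\sqrt\rho.$$
Finally, put $Z=3/(\kappa x)\ge3$. Then $408/(\kappa x)\le Z^6$ and $3400\kappa^2\le Z^{10\kappa}$. Thus $\rho\ge Z^{-212\kappa}$. ∎
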